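# THE SAMPLING THRESHOLD OF THE SCRAMBLED BLOCK HADAMARD ENSEMBLE IN DENSE BASES AT SUBLINEAR SPARSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The scrambled block Hadamard ensemble permutes $N$ pixels, transforms blocks of length $B$ and keeps $M$ outputs. Its original guarantee asks for $M\gtrsim K\sqrt{N/B}\log^2N$ to recover a fixed $K$-sparse signal. For an orthonormal basis with entries $\mathcal O(N^{-1/2})$, and for $K\ge\log^{12}N$ and $K+B\lesssim N/\log^{12}N$, we prove that

$$(2+\varepsilon)K\log(N/K)+\mathcal O_\varepsilon\big(K\log\log N+(K/B+B)\log N\big)$$

measurements suffice with high probability, whatever the support and signs. The leading term is the threshold of a dense Gaussian matrix. When $K=N^\vartheta$ with $0<\vartheta<1$, a block length independent of $N$ comes within any prescribed factor $1+\varepsilon$ of it. If in addition $\log^4N\lesssim B\le K/\log^2N$, we show that the constant 2 is exact for every such basis and every signal with $K$ nonzero coefficients.

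***Index Terms***— Compressed sensing, Hadamard transform, random permutation, phase transition, dual certificate

## 1. INTRODUCTION

Compressed sensing reconstructs a signal with $K$ nonzero coefficients out of $N$ from far fewer than $N$ linear measurements [1, 2]. For Gaussian measurements the cost is known precisely: when $K/N\to0$, $l_1$ minimization starts to succeed at $M\approx2K\log(N/K)$ [3]. However, a Gaussian matrix is too large to store or apply at the size of an image.

Gan, Do and Tran [4] proposed the scrambled block Hadamard ensemble (SBHE) as a substitute. Each of its measurements adds and subtracts only $B$ pixels. In their experiments, $B=32$ performed about as well as a dense operator. Their main result [4, Theorem 2] concerns a fixed signal in an orthonormal basis with entries $\mathcal O(N^{-1/2})$, and it requires

$$M\ge CK\sqrt{N/B}\,(\log N)^2. \tag{1}$$

For short blocks, this exceeds the Gaussian threshold by a factor larger than $\sqrt N$. Later results remove that factor, but they leave an extra logarithm or an unspecified constant.

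In this paper, we show that the SBHE reaches the Gaussian threshold itself. Let $\alpha/\sqrt N$ be the largest magnitude of an entry of the basis, and assume

$$K\ge\max\{\alpha^2,\log^{12}N\},\qquad \alpha^4(K+B)\le N/\log^{12}N. \tag{2}$$

We prove that any fixed $K$-sparse signal is recovered with high probability once

$$M\ge(2+\varepsilon)K\log\frac NK+C_\varepsilon\left[K\log\log N+\Big(\frac{\alpha^2K}{B}+B\Big)\log N\right]. \tag{3}$$

Suppose further that $\alpha^2\log^4N\le B\le K/\log^2N$ and that $N/K$ outgrows every power of $\log N$. Then the bracket is of lower order. We prove that $(2-\varepsilon)K\log(N/K)$ measurements then fail for every signal with exactly $K$ nonzero coefficients, so the threshold is determined to first order. Two examples show that both terms involving $B$ have the right order when $K$ and $N/(K+B)$ are powers of $N$.

Section 2 reviews earlier guarantees. Section 3 establishes Gaussian-like moment bounds for the rows of the SBHE and derives (3) from them. Section 4 contains the lower bounds, and Section 5 concludes.

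## 2. BACKGROUND

Let $\Psi$ be a real orthonormal $N\times N$ matrix and put $\alpha=\sqrt N\max_{t,j}|\Psi(t,j)|$. For the 2D DCT, $\alpha\le2$. A signal $x=\Psi f$ is observed through an $M\times N$ matrix $\Phi$. We say that $f$ is *recovered* if it is the unique solution of

$$\min\|f'\|_1\quad\text{subject to}\quad\Phi\Psi f'=\Phi\Psi f.$$

We look for a guarantee with three properties.

- **Sharp constant**: $M$ agrees with the Gaussian threshold to first order.
- **Arbitrary signal**: neither the support nor the signs of $f$ are random.
- **Short blocks**: $B$ may stay bounded as $N$ grows.

To our knowledge, no earlier result has all three. Do, Gan, Nguyen and Tran [5] obtain $M=\mathcal O(K\log^2N)$ in dense bases, independently of the block size. Their permutation model assumes that each row of the transform sums to zero. The theory of Candès and Plan [6] gives a constant times $K\log N$, multiplied by the largest squared entry of the normalized measurement vectors. For the SBHE that entry is at most $\alpha^2B$. This is the right order for bounded $\alpha$ and $B$ at polynomial sparsity, but it shows no benefit from longer blocks.

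Sharp constants are known for matrices with independent entries [3, 7, 8]. For structured matrices, recent work gives linear sparsity [9] and Gaussian phase transitions [10] at a fixed sampling rate, with random supports. Restricted isometry bounds cover all sparse signals at once, but cost more. Examples are $\mathcal O(K\log K\log(N/K))$ rows of a Fourier or Hadamard matrix [11], and $\mathcal O(K\log N\log^2(K\log N))$ randomly signed sums of such rows [12].

Our proof builds on the golfing scheme of Gross [13], including its device of discarding unsuccessful batches (see also [6]). Our first stage uses one row at a time, like the randomized Kaczmarz method [14]. Splitting an error into a clipped part and a small Euclidean excess also appears in [9]. We add two ingredients. One is a step-size rule that loses nothing in the leading constant. The other is a second stage carried out modulo the rows already measured, which makes its cost negligible.

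Besides Bernstein's inequality, which remains valid for sampling without replacement [15, Theorem 4], we need the matrix Freedman inequality.

**Theorem 1** ([16]) *Let $X_k$ be a finite sequence of symmetric $p\times p$ martingale differences with $\lambda_{\max}(X_k)\le R$ and $\|\sum_k\mathbb E[X_k^2\mid\mathrm{past}]\|\le\tau$ almost surely. Then*

$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_kX_k\Big)\ge u\Big\}\le p\exp\Big(-\frac{u^2}{2\tau+2Ru/3}\Big).$$

Suppose that $p\le N^2$, that the $F_k$ are adapted with $0\preceq F_k\preceq RI$, and that $\sum_k\mathbb E[F_k\mid\mathrm{past}]\preceq\nu I$. Taking $\tau=R\nu$ shows that, for $0<\eta\le1$,

$$\Big\|\sum_kF_k\Big\|\le(1+\eta)\nu+C\eta^{-1}R\log N \tag{4}$$

with probability at least $1-N^{-10}$.

## 3. RECOVERY WITH THE SCRAMBLED BLOCK HADAMARD ENSEMBLE

Let $B$ divide $N$. Let $H$ be a $B\times B$ Hadamard matrix whose first row consists of ones, such as the Sylvester matrix. As in [4],

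$$\Phi=\mathbf Q_M\mathbf W\mathbf P_N .$$

Here $\mathbf W$ is block diagonal with blocks $H/\sqrt B$, $\mathbf P_N$ is a uniform random permutation, and $\mathbf Q_M$ independently selects a uniform set of $M\le N$ rows.

Let $\psi_t\in\mathbb R^N$ be row $t$ of $\sqrt N\Psi$. Let $t(b,k)$ be the pixel sent to position $k$ of block $b$. The rows of $\sqrt N\,\mathbf W\mathbf P_N\Psi$ are

$$a_{b,i}=B^{-1/2}\sum_{k=1}^BH_{ik}\psi_{t(b,k)}.$$

They are orthogonal and have squared norm $N$. Writing $\operatorname{Av}$ for the average over these $N$ rows, we have $\operatorname{Av}aa^\top=I$.

We assume (2) throughout this section and fix $\delta\in(0,1/8]$. The constants $C,C_0,C_1$ are absolute, $C_\delta$ depends only on $\delta$, and $N$ is large in terms of $\delta$. The norm $\|\cdot\|$ is Euclidean or spectral. We write $v_T$ for $v$ with its entries outside $T$ set to zero, and $\mathbb R^T$ for the vectors supported on $T$. Put

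$$\ell=\log N,\qquad A=\alpha^2/B,\qquad d=K+\lceil B/\delta^2\rceil .$$

Then $d\ge\max\{B,\ell^{12}\}$ and $\alpha^4d\le C_\delta N\ell^{-12}$.

Let $f$ have support $S$ with $|S|\le K$, and let $s=\operatorname{sign}f$. The first row of $H$ amplifies the mean $\bar\psi=N^{-1}\sum_t\psi_t$, which is a unit vector. To control this effect, fix a set $T\supseteq S$ of size $d$ containing the $\lceil B/\delta^2\rceil$ entries of $\bar\psi$ of largest magnitude. Then $\sqrt B|\bar\psi_j|\le\delta$ for $j\notin T$.

### 3.1. Gaussian-like moments of the rows

With $C_0$ sufficiently large, define

$$\mu=C_0(\sqrt\ell+\sqrt A\,\ell),\qquad \kappa=32(Ad+B+d/\ell),\qquad D=C_0(1+A\log\ell),$$

$$\beta=\min\Big\{\frac{\delta}{\sqrt{1+A}},\ \frac{\log(N/d)}{2\mu}\Big\}.$$

For a row $a$ and a unit vector $v\in\mathbb R^T$, put

$$Y=\langle a,v\rangle,\qquad \tilde Y=Y\,\mathbf 1\{Y^2\le\kappa,\ \|a_T\|^2\le Dd\}.$$

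**Proposition 1** *With probability at least $1-N^{-3}$ over $\mathbf P_N$, the following hold for all unit $v\in\mathbb R^T$ and all $j\notin T$.*

*(a) Every row satisfies $\|a_{T^c}\|_\infty\le\mu$, $\|a_T\|\le\mu\sqrt d$ and $|\langle a,s\rangle|\le C\sqrt K(\sqrt B+\sqrt d/\ell+\sqrt{Ad}\,\ell)$.*

*(b) $\operatorname{Av}\,a_j^2e^{\beta|a_j|}Y^2\le V:=1+C\delta+CA/\delta$.*

*(c) $\operatorname{Av}(Y-\tilde Y)^2\le C\ell^{-6}$.*

A Gaussian row would have $\mathbb E\,a_j^2Y^2=1$. Part (b) shows that the SBHE nearly matches this value once $B/\alpha^2$ is a large constant.

*Proof.* Let $L=\lceil\delta N/B\rceil$. The average over all rows is the mean of the averages over the $N/B$ cyclic windows of $L$ consecutive blocks. These windows have the same law, so we treat the first and take a union bound. Call an event *likely* if it fails with probability $\mathcal O(N^{-10})$. We use $\mathcal O(N^2)$ likely events per window.

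*Step 1: conditional independence and part (a).* Fix $b\le L$. Let $\mathbb E_b$ denote expectation given blocks $1,\dots,b-1$ and the $B$ unordered sets $\{t(b',k):1\le b'\le N/B\}$. These data determine $\mathcal R_k=\{t(b',k):b'\ge b\}$. Conditionally, the pixels $t(b,k)$ are independent and uniform on the sets $\mathcal R_k$. The union $\mathcal R$ of these sets has at least $(1-\delta)N$ elements.

Write $a_{b,i}=\bar a_i+\sum_kz_{ik}$, where

$$\bar a_i=\mathbb E_ba_{b,i},\qquad z_{ik}=B^{-1/2}H_{ik}(\psi_{t(b,k)}-\mathbb E_b\psi_{t(b,k)}).$$

For each $i$, the $z_{ik}$ are conditionally independent and centered, with $\|z_{ik}\|_\infty\le2\sqrt A$. The covariance $\Gamma=\sum_k\mathbb E_bz_{ik}z_{ik}^\top$ does not depend on $i$. Orthogonality of $H$ gives

$$\Gamma+\frac1B\sum_i\bar a_i\bar a_i^\top=\frac1B\sum_i\mathbb E_ba_{b,i}a_{b,i}^\top=\frac1{|\mathcal R|}\sum_{t\in\mathcal R}\psi_t\psi_t^\top\preceq(1+2\delta)I. \tag{5}$$

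Also,

$$\bar a_i-\mathbf 1_{\{i=1\}}\sqrt B\bar\psi=\frac{\sqrt B}{|\mathcal R|}\sum_kH_{ik}\sum_{t\in\mathcal R_k}(\psi_t-\bar\psi).$$

Each coordinate of the double sum is a difference of two sums over uniform random subsets of the pixels. The summands are centered, bounded by $2\alpha$, and have variance at most 1. By Bernstein's inequality, each such sum is likely to have magnitude at most $C\sqrt{N\ell}$. Applying the same inequality to $\psi_{tj}^2$, we find that

$$\|\bar a_i-\mathbf 1_{\{i=1\}}\sqrt B\bar\psi\|_\infty\le1/\ell,\qquad \sum_{t\notin\mathcal R}\psi_{tj}^2\le2\delta N \tag{6}$$

hold for all $i,j$ on an intersection of likely events. Condition (6) is determined by the conditioning, and we assume it whenever we estimate $\mathbb E_b$. It implies

$$|\bar a_{ij}|\le2\delta\quad(j\notin T),\qquad \|(\bar a_i)_T\|\le\sqrt B+\sqrt d/\ell\le\sqrt\kappa/4. \tag{7}$$

Part (a) now follows from Bernstein's inequality for the coordinates of $\sum_kz_{ik}$ and for $\sum_k\langle z_{ik},s\rangle$. By (4) and (5), it is also likely that

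$$\Big\|\sum_i(a_{b,i})_T(a_{b,i})_T^\top\Big\|=\Big\|\sum_k(\psi_{t(b,k)})_T(\psi_{t(b,k)})_T^\top\Big\|\le g:=C\alpha^2d\ell. \tag{8}$$

Below we apply (4) to sums of positive semidefinite matrices indexed by $b\le L$. In each application, we replace the matrix by zero if block $b$ violates (a), (6) or (8). This can only decrease its conditional mean, and it changes nothing on the likely events.

*Step 2: a weighted inequality.* Fix a row $a$ of block $b$ and drop the index $i$. Put $\bar Y=\langle\bar a,v\rangle$, $y_k=\langle z_k,v\rangle$ and $\varsigma^2=v^\top\Gamma v$, so that $\mathbb E_bY^2=\bar Y^2+\varsigma^2$. Then

$$(Y-\bar Y)^2=Q+Z,\qquad Q=\sum_ky_k^2,\qquad Z=\sum_{k\ne k'}y_ky_{k'},\qquad \mathbb E_bZ^2\le2\varsigma^4.$$

Let $w\ge0$ satisfy $\mathbb E_b[w^2\mid z_k]\le\omega^2$ for every $k$. Conditioning on $z_k$ gives $\mathbb E_bwQ\le\omega\varsigma^2$, and Cauchy–Schwarz gives $\mathbb E_bwZ\le\sqrt2\,\omega\varsigma^2$. Since $Y^2\le2\bar Y^2+2(Q+Z)$,

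$$\mathbb E_bwY^2\le5\omega\,\mathbb E_bY^2. \tag{9}$$

*Step 3: part (b).* Fix $j\notin T$ and let $c=e_j^\top\Gamma v$. Since $\sum_t\psi_{tj}\langle\psi_t,v\rangle=0$, identity (5) gives

$$c=-\frac1{|\mathcal R|}\sum_{t\notin\mathcal R}\psi_{tj}\langle\psi_t,v\rangle-\frac1B\sum_i\bar a_{ij}\langle\bar a_i,v\rangle .$$

Cauchy–Schwarz and (5)–(7) yield $c^2\le C\delta$.

Let $\xi_k=(z_k)_j$ and $\xi=\sum_k\xi_k$. Expanding, and using independence and $|\xi_k|\le2\sqrt A$, we get

$$\mathbb E_b\xi^2(Y-\bar Y)^2\le(\Gamma_{jj}+4A)\varsigma^2+2c^2,\qquad |\mathbb E_b\xi^2(Y-\bar Y)|=\Big|\sum_k\mathbb E_b\xi_k^2y_k\Big|\le3\sqrt A\,\varsigma.$$

Hence $\mathbb E_b\xi^2Y^2\le(1+2\delta+4A+3\sqrt A)\mathbb E_bY^2+C\delta$. Moreover, (7) gives $a_j^2\le(1+\delta)\xi^2+8\delta$.

It remains to treat the weight $w=a_j^2(e^{\beta|a_j|}-1)\le\beta|a_j|^3e^{\beta|a_j|}$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives

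$$\mathbb E_b\big[\exp\big(|a_j|/(2\sqrt{1+A})\big)\,\big|\,z_k\big]\le C.$$

So (9) applies with $\omega=C\beta(1+A)^{3/2}\le C\delta(1+A)$. Add these estimates, average over $i$ using (5), and note that $3\sqrt A\le\delta+3A/\delta$. The matrix $F_b=\sum_{a\text{ in block }b}a_j^2e^{\beta|a_j|}a_Ta_T^\top$ then satisfies

$$\mathbb E_bF_b\preceq B(1+C\delta+CA/\delta)I.$$

By (a) and (8), $\|F_b\|\le\mu^2\sqrt{N/d}\,g$. Apply (4) with $\eta=\delta$ and divide by $LB\ge\delta N$. The error term is at most

$$C_\delta(1+A)\ell^4\sqrt{\alpha^4d/N}\le\delta(1+A).$$

This proves (b).

*Step 4: rows of large norm.* Condition on one $z_k$, and expand the squared norm of the sum of the other $(z_{k'})_T$. The diagonal terms are at most $4Ad$ each, and their sum has mean at most $2d$. By Bernstein's inequality, it exceeds $C(d+Ad\log\ell)$ with probability at most $\ell^{-12}$. The off-diagonal sum has second moment at most $2\operatorname{tr}(\Gamma_{TT}^2)\le8d$. It therefore exceeds $d$ with probability at most $8/d\le8\ell^{-12}$.

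Together with (7), this shows that $w=\mathbf 1\{\|a_T\|^2>Dd\}$ satisfies (9) with $\omega=3\ell^{-6}$. Apply (4) with $R=g$ and $\eta=1$. Uniformly in $v$, the window average of $wY^2$ is at most

$$C\ell^{-6}+Cg\ell/(\delta N)\le C\ell^{-6}.$$

*Step 5: large values of $Y$.* Let $Q_2=\sum_{k\ne k'}y_k^2y_{k'}^2$. Since $y_k^2\le4Ad\le\kappa/8$, we have $Q^2\le\kappa Q/8+Q_2$, and so $Q\le\kappa/8+\sqrt{Q_2}$. If $Y^2>\kappa$, then (7) gives

$$Y^2/2\le(Y-\bar Y)^2\le Y^2/8+\sqrt{Q_2}+|Z|.$$

Consequently,

$$Y^2\mathbf 1\{Y^2>\kappa\}\le15(Q_2+Z^2)/\kappa. \tag{10}$$

The sum of $Q_2+Z^2$ over block $b$ is the value at $X=vv^\top$ of the following positive semidefinite form on $\mathbb R^{T\times T}$:

$$F_b(X)=\sum_i\Big[\sum_{k\ne k'}(z_{ik}^\top Xz_{ik'})^2+\Big(\sum_{k\ne k'}z_{ik}^\top Xz_{ik'}\Big)^2\Big].$$

By independence, $\mathbb E_bF_b(X)\le3B\operatorname{tr}(X^\top\Gamma_{TT}X\Gamma_{TT})\le12B\|X\|_F^2$.

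To bound the norm of this form, put $u_i=(a_{b,i}-\bar a_i)_T$ and $G=\sum_iu_iu_i^\top$. For every $i$ we have $\sum_k(z_{ik})_T(z_{ik})_T^\top=G/B$. By (5) and (8), $\|G\|\le2g+4B\le3g$. The first part of $F_b(X)$ is therefore at most $\|G\|^2\|X\|_F^2/B$. The inner sum in the second part equals $u_i^\top Xu_i$ minus its average over $i$. Thus the second part is at most

$$\sum_i(u_i^\top Xu_i)^2\le\max_i\|u_i\|^2\sum_i\|Xu_i\|^2\le\|G\|^2\|X\|_F^2.$$

Apply (4) in dimension $d^2$ with $R=18g^2$ and $\eta=1$. Since $\kappa\ge d/\ell$, the window average of (10) is at most

$$\frac{C\ell}d\Big(1+\frac{g^2\ell}{\delta N}\Big)\le C\ell^{-11}+C_\delta\ell^{-8}\le\ell^{-6}.$$

Adding the bound of Step 4 proves (c). ∎

### 3.2. Approximate dual certificates

Fix a permutation for which Proposition 1 holds. Set

$$\lambda=2(1+\delta)\log(N/d)+12\log\ell,\qquad \rho=C_1\sqrt d\,\ell^{-3},$$

$$m=\big\lceil(1-4\delta)^{-3}V\lambda d+C_\delta(\kappa\ell+Dd\log\ell)\big\rceil, \tag{11}$$

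with $C_1$ and $C_\delta$ sufficiently large. Note that $1\le\lambda\le4\log(N/d)$.

**Lemma 1** *Let $E$ be the span of $m$ independent uniform rows. Fix $r\in\mathbb R^T$ with $\|r\|\le\sqrt d$. Consider decompositions*

$$r\in E+p+q,\qquad\|p\|\le\rho,\qquad q_T=0.$$

*(i) One with $\|q\|_\infty\le6\ell$ exists with probability at least $1-2N^{-4}$.*

*(ii) One with $\|q\|_\infty\le1-2\delta$ exists with probability at least $1-N^{-4}-2(d/N)^\delta$.*

*Proof.* Denote the rows by $a^{(0)},\dots,a^{(m-1)}$. Put

$$\sigma=\frac{\sqrt d}{(1-4\delta)m},\qquad\theta=\frac\delta{Dd}.$$

Starting from $u_0=0$, define

$$r_k=r-(u_k)_T,\qquad\sigma_k=\min\{\sigma,\theta\|r_k\|\},\qquad u_{k+1}=u_k+\sigma_k\tilde Y_ka^{(k)}.$$

Here $\tilde Y_k$ is formed from $a^{(k)}$ and $v=r_k/\|r_k\|$. If $r_k=0$, use any fixed unit $v\in\mathbb R^T$. Clearly $u_m\in E$.

*On $T$.* Whenever $\tilde Y_k\ne0$, we have $\sigma_k\|a^{(k)}_T\|^2\le\delta\|r_k\|$. Hence

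$$\|r_{k+1}\|^2\le\|r_k\|^2-(2-\delta)\sigma_k\|r_k\|\tilde Y_k^2,$$

which gives $\|r_{k+1}\|\le\|r_k\|-(1-\delta)\sigma_k\tilde Y_k^2$. The function $\phi(x)=x/\sigma+\theta^{-1}\log x$ is concave, and $\phi'(\|r_k\|)\ge1/\sigma_k$. So each step lowers $\phi(\|r_k\|)$ by at least $(1-\delta)\tilde Y_k^2$. If $\|r_m\|>\sqrt d\,\ell^{-3}$, it follows that

$$(1-\delta)\sum_k\tilde Y_k^2\le\sqrt d/\sigma+3\theta^{-1}\log\ell\le(1-3\delta)m,$$

and therefore $\sum_k\tilde Y_k^2\le(1-2\delta)m$.

Given the past, $\tilde Y_k^2$ has mean at least $1-\delta$ by Proposition 1(c), and second moment at most $\kappa$. Its conditional Laplace transform at $t>0$ is thus at most $\exp(-t(1-\delta)+t^2\kappa/2)$. Taking $t=\delta/\kappa$ gives

$$\mathbb P\{\|r_m\|>\sqrt d\,\ell^{-3}\}\le e^{-\delta^2m/(2\kappa)}\le N^{-4}.$$

*Outside $T$.* Write $(u_m)_{T^c}=\bar u+\zeta$, where $\bar u$ is the sum of the conditional means of the increments. Since $\operatorname{Av}Ya_{T^c}=0$ and $\operatorname{Av}aa^\top=I$, Bessel's inequality gives

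$$\|\operatorname{Av}\tilde Ya_{T^c}\|^2\le\operatorname{Av}(Y-\tilde Y)^2\le C\ell^{-6}.$$

Thus $\|\bar u\|\le Cm\sigma\ell^{-3}\le C\sqrt d\,\ell^{-3}$.

We next check that $\lambda\sigma\sqrt\kappa\le\beta$. Since $\sigma\le2\sqrt d/m$, it is enough that $m$ exceed both $2\lambda\sqrt{d\kappa(1+A)}/\delta$ and $16\mu\sqrt{d\kappa}$. Using $Ad\le\kappa$ and $d\le\kappa\ell$, these are at most $\lambda d+3\lambda\kappa/\delta^2$ and $C\kappa\ell$ respectively. So (11) suffices.

For $j\notin T$, put $X=\pm\lambda\sigma_k\tilde Ya_j$. Then $|X|\le\beta|a_j|$, and Proposition 1(b) gives

$$\log\operatorname{Av}e^{X-\operatorname{Av}X}\le\operatorname{Av}(e^X-1-X)\le\tfrac12\operatorname{Av}X^2e^{|X|}\le\tfrac12\lambda^2\sigma^2V.$$

By (11), $m\lambda\sigma^2V\le1-4\delta$. Iterating the conditional bound yields

$$\mathbb Ee^{\pm\lambda\zeta_j}\le e^{\lambda(1/2-2\delta)}. \tag{12}$$

A union bound gives $\|\zeta\|_\infty\le6\ell$ except with probability $N^{-4}$. Taking $p=r_m-\bar u$ and $q=-\zeta$ proves (i).

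For (ii), use $x_+^2\le e^{\lambda x}$ and (12) to obtain

$$\mathbb E\sum_{j\notin T}\big(|\zeta_j|-(1-2\delta)\big)_+^2\le2Ne^{-\lambda/2}=2d\,\ell^{-6}(d/N)^\delta.$$

By Markov's inequality, the sum is at most $d\ell^{-6}$ except with probability $2(d/N)^\delta$. Let $q$ be $-\zeta$ clipped at level $1-2\delta$, and add the excess to $p$. ∎

### 3.3. Performance bound for $l_1$ minimization

It remains to remove the error $p$. We do so by applying Lemma 1(i) to every row of the full transform. Modulo $E$, each row then becomes a short vector plus a bounded vector that vanishes on $T$. This makes further golfing steps cheap.

**Theorem 2** *There is an absolute $c>0$ such that every $\varepsilon\in(0,1)$ admits a constant $C_\varepsilon$ with the following property. Let $N\ge3$, let $\Psi$ be orthonormal, and assume (2). Let $f$ be any fixed vector with at most $K$ nonzero entries. If*

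$$M\ge(2+\varepsilon)K\log\frac NK+C_\varepsilon\left[K\log\log N+\Big(\frac{\alpha^2K}{B}+B\Big)\log N\right],$$

*then the SBHE recovers $f$ with probability at least $1-\big((K+B)/N\big)^{c\varepsilon}$.*

*Proof.* Let $\delta$ be a sufficiently small absolute multiple of $\varepsilon$. Since $M\le N$, enlarging $C_\varepsilon$ lets us assume that $N$ is large. Fix a permutation satisfying Proposition 1.

We may use at most $M$ independent uniform rows. Indeed, their distinct values can be completed at random to a uniform $M$-set, and extra rows do not harm recovery. We draw $m$ rows for Lemma 1, followed by $J=\lceil C\ell\rceil$ batches of $m'=\lceil C_\delta(1+A)d/\ell\rceil$ rows each.

To count these rows, note that

$$\lambda d\le2(1+\delta)K\log(N/K)+12K\log\ell+C_\delta B\ell.$$

Also $Ad\le C_\delta(\alpha^2K/B+B)$, because $\alpha^2\le\alpha\sqrt K\le\alpha^2K/B+B$. Hence $m+Jm'\le M$.

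Write $\equiv$ for equality modulo the span of all drawn rows. Apply Lemma 1(ii) to $s$, and Lemma 1(i) to $a_T/\mu$ for each of the $N$ rows $a$. Except with probability $2(d/N)^\delta+\mathcal O(N^{-3})$, we obtain

$$s\equiv p_0+q_0,\qquad\|p_0\|\le\rho,\qquad\|q_0\|_\infty\le1-2\delta,$$

$$a\equiv p_a+q_a,\qquad\|p_a\|\le\mu\rho,\qquad\|q_a\|_\infty\le7\mu\ell.$$

Here $q_a$ includes $a_{T^c}$, and all the vectors $q_0,q_a$ vanish on $T$. Condition on the first $m$ rows and fix these decompositions.

Let $\widehat{\operatorname{Av}}$ denote the average over a fresh batch, and let $v\in\mathbb R^N$ be independent of that batch. We have $v=\operatorname{Av}\langle a,v\rangle a$ and $\widehat{\operatorname{Av}}\langle a,v\rangle a\equiv0$. Therefore $v\equiv v'+q'$, where

$$v'=(\operatorname{Av}-\widehat{\operatorname{Av}})\langle a,v\rangle p_a,\qquad q'=(\operatorname{Av}-\widehat{\operatorname{Av}})\langle a,v\rangle q_a .$$

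Recall that $\mu^2\le C(1+A)\ell^2$. A variance computation gives

$$\mathbb E\|v'\|^2\le\mu^2\rho^2\|v\|^2/m'\le\|v\|^2/16.$$

Symmetrization and the maximal inequality for $N$ Rademacher sums give

$$\mathbb E\|q'\|_\infty\le14\mu\ell\sqrt{2\log(2N)/m'}\,\|v\|\le\delta\|v\|/(8\rho).$$

With probability at least $1/2$, we thus have both $\|v'\|\le\|v\|/2$ and $\|q'\|_\infty\le\delta\|v\|/(2\rho)$. In that case, replace $v$ by $v'$ and record $q'$. Otherwise skip the batch.

Except with probability $N^{-4}$, at least $3\log_2N$ of the $J$ batches succeed. A starting vector with $\|v\|\le\rho$ then satisfies

$$v\equiv v''+q'',\qquad\|v''\|\le N^{-3}\rho,\qquad q''_T=0,\qquad\|q''\|_\infty\le\delta. \tag{13}$$

By a union bound, (13) holds for $p_0$ and for all the vectors $\rho e_j$.

Let $h\ne0$ be orthogonal to all drawn rows. From (13) for $\rho e_j$,

$$\rho|h_j|\le N^{-3}\rho\|h\|+\delta\|h_{T^c}\|_1\quad\text{for all }j.$$

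So $\rho\|h\|\le2\delta\sqrt N\|h_{T^c}\|_1$, and in particular $h_{T^c}\ne0$. From (13) for $p_0$,

$$|\langle s,h\rangle|\le(1-\delta)\|h_{T^c}\|_1+N^{-3}\rho\|h\|<\|h_{T^c}\|_1\le\|h_{S^c}\|_1.$$

Hence $\|f+h\|_1\ge\|f\|_1+\langle s,h\rangle+\|h_{S^c}\|_1>\|f\|_1$, and $f$ is recovered. The total failure probability is $2(d/N)^\delta+\mathcal O(N^{-3})$, which is at most $((K+B)/N)^{\delta/2}$ for large $N$. ∎

Suppose that $\alpha$ is bounded and $K=\lfloor N^\vartheta\rfloor$ with $0<\vartheta<1$. Apply Theorem 2 with $\varepsilon/2$. It gives a constant $B_0$, depending only on $\varepsilon$, $\vartheta$ and the bound on $\alpha$, such that $(2+\varepsilon)K\log(N/K)$ measurements suffice for all $B_0\le B\le K/B_0$ and large $N$. For fixed $B$, this improves on (1) by a factor of order $\sqrt N\log N$.

The restrictions (2) cost little in comparison with (1). For bounded $\alpha$, $B\le N/\log^{21}N$ and large $N$, the second one holds whenever (1) allows $M\le N$. Sparser signals are covered by taking $K=\lceil\log^{12}N\rceil$.

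## 4. LOWER BOUNDS

### 4.1. The leading constant

The Gaussian threshold does not by itself bound the performance of a structured matrix. We prove the converse directly, using truncated Riesz products.

**Theorem 3** *Fix $\varepsilon\in(0,1)$. Let $N\to\infty$ under (2), with*

$$\alpha^2\log^4N\le B\le K/\log^2N,\qquad\frac{\log(N/K)}{\log\log N}\to\infty.$$

*Let $\Psi$ be any orthonormal basis satisfying these conditions, and let $f$ be any fixed vector with exactly $K$ nonzero entries. The probability that the SBHE recovers $f$ tends to 1 if $M\ge(2+\varepsilon)K\log(N/K)$, and to 0 if $M\le(2-\varepsilon)K\log(N/K)$.*

*Proof.* The first claim follows from Theorem 2. For the second, let $\delta$ be a small absolute multiple of $\varepsilon$ and fix a permutation satisfying Proposition 1. Put $\Lambda=\log(N/K)$.

Draw $n=\lfloor(2-\varepsilon/2)K\Lambda\rfloor$ independent uniform rows $a^{(k)}$. The expected number of repetitions is at most $n^2/N=o(n)$. With probability tending to 1, the sample therefore contains at least $M$ distinct rows. So it suffices to prove failure for this sample. Call a quantity *negligible* if it is $\mathcal O(\ell^{-r})$ for every fixed $r$.

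Let $\gamma=(1+\delta)/\sqrt K$ and $Y_k=\langle a^{(k)},s\rangle/\sqrt K$. For $j\notin T$, define

$$X_{kj}=\gamma Y_ka^{(k)}_j,\qquad\Pi_j=\prod_{k=1}^n(1+X_{kj}).$$

Our assumptions give $d\le2K$, $\mu\le C\sqrt\ell$ and $V\le1+C\delta$. By Proposition 1(a), $|\gamma Y_k|\le C/\ell$ and $|X_{kj}|\le C/\sqrt\ell$. Also $\mathbb EX_{kj}=0$, and $\mathbb EX_{kj}^2\le\gamma^2V$ by Proposition 1(b). A second-order expansion of $(1+x)^{1+\delta}$ gives

$$\mathbb E\Pi_j^{1+\delta}\le\exp\big(\delta(1+C\delta)n/(2K)\big)\le e^{\delta(1-\varepsilon/5)\Lambda}.$$

Set $\Theta=e^{(1-\varepsilon/10)\Lambda}$, and let $\Pi_j^*$ be the maximum of the partial products. By Doob's inequality,

$$\mathbb E\,\Pi_j^*\mathbf 1\{\Pi_j^*>\Theta/2\}\le C_\delta e^{-\delta\varepsilon\Lambda/10}. \tag{14}$$

This bound is negligible, and so is $n\Theta/N\le2\Lambda e^{-\varepsilon\Lambda/10}$.

We claim that, uniformly over deterministic $w$ with $\|w\|_\infty\le1$,

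$$\mathbb E\Big|\frac1N\sum_{j\notin T}w_j(\Pi_j-1)\Big|\quad\text{is negligible.} \tag{15}$$

To see this, stop each product when it first exceeds $\Theta$. By (14), this changes the expectation negligibly. The stopped sum is a martingale with increments $\gamma Y_k\langle a^{(k)},w'\rangle$. Here $w'_j$ is $w_j/N$ times the current product if $j\notin T$ has not been stopped, and zero otherwise. Each increment has second moment at most $\mathbb E\|w'\|^2\le\Theta/N$. The total variance is at most $n\Theta/N$, which proves (15).

Define $h_j=\min(\Pi_j,\Theta)/N$ for $j\notin T$, and $h_T=0$. By (15), $\|h\|_1\le1+o(1)$ in probability. We show that $\langle a^{(k)},h\rangle$ is close to $\gamma Y_k$.

Let the superscript $(-k)$ indicate omission of the $k$th factor. Estimates (14) and (15) hold for these products too. We have

$$h_j-h_j^{(-k)}=c_{kj}X_{kj}\Pi_j^{(-k)}/N$$

with $c_{kj}\in[0,1]$. We may take $c_{kj}=1$ if $\Pi_j^{(-k)}\le\Theta/2$, and $c_{kj}=0$ if $\Pi_j^{(-k)}\ge2\Theta$. Thus

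$$\langle a^{(k)},h\rangle=\langle a^{(k)},h^{(-k)}\rangle+\gamma Y_k\chi_k,\qquad\chi_k=\frac1N\sum_{j\notin T}c_{kj}(a_j^{(k)})^2\Pi_j^{(-k)}.$$

By independence and $\operatorname{Av}aa^\top=I$,

$$\mathbb E\sum_k\langle a^{(k)},h^{(-k)}\rangle^2=\sum_k\mathbb E\|h^{(-k)}\|^2\le n\Theta/N.$$

Every row has squared norm $N$, so $N^{-1}\sum_{j\notin T}(a_j^{(k)})^2$ differs from 1 by at most $\mu^2d/N$, which is negligible. Condition on $a^{(k)}$, and apply (14) and (15) with $w_j=(a_j^{(k)}/\mu)^2$. This shows that $\mathbb E[|\chi_k-1|\mid a^{(k)}]$ is uniformly negligible.

Moreover, $0\le\chi_k\le2\mu^2\|h\|_1$. On the event $\|h\|_1\le2$, we therefore have

$$\sum_k\gamma^2Y_k^2(\chi_k-1)^2\le4\mu^2\sum_k\gamma^2Y_k^2|\chi_k-1|.$$

The right side has negligible expectation, because $n\gamma^2\le C\ell$. Hence the errors $\Delta_k=\gamma Y_k-\langle a^{(k)},h\rangle$ satisfy $\sum_k\Delta_k^2\to0$ in probability.

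Let $h'=N^{-1}\sum\Delta_ka^{(k)}$, where each distinct row is counted once. Orthogonality gives $\langle a^{(k)},h+h'\rangle=\gamma Y_k$ for all $k$, and

$$\|h'\|_1\le\sqrt N\|h'\|\le\Big(\sum_k\Delta_k^2\Big)^{1/2}.$$

So $\hat h=K(h+h')/(1+\delta)$ has the same measurements as $s$, and $\|\hat h\|_1<K$ with probability tending to 1. For small $t>0$, the vector $f+t(\hat h-s)$ is then feasible. Its $l_1$ norm is at most $\|f\|_1-tK+t\|\hat h\|_1<\|f\|_1$. ∎

### 4.2. Dependence on the block length

Short blocks may see too few pixels, while long blocks may miss the mean of the image. The first example below adapts the Dirac comb obstruction of [1].

**Proposition 2** *(i) Let $N$, $K\ge4$ and $\alpha^2\ge1$ be powers of two with $\alpha^2K\log K\le N$. There are a basis with parameter $\alpha$ and a $K$-sparse $f$ whose recovery probability is at most $K^{-1/2}$ whenever $M\le\alpha^2K\log K/(8B)$.*

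*(ii) Suppose that $\Psi$ has a constant column and that $f$ is nonzero at that index. If $B\ge4$ and $M\le N/2$, recovery fails with probability at least $e^{-4M/B}$.*

*Proof.* Recovery fails if $\ker\Phi\Psi$ contains a nonzero vector supported on $S$, since the $l_1$ norm is affine near $f$ in that direction.

(i) Let $\Psi$ be block diagonal with $\alpha^2$ normalized Sylvester matrices, and let $f$ have support $\{1,\dots,K\}$. The first $K$ columns span the indicators of $K$ disjoint cells, each with $q=N/(\alpha^2K)$ pixels. The measurements involve only pixels from a uniform random set of size $MB\le N/2$. That set misses a given cell with probability at least

$$(1-2q/N)^{MB}\ge e^{-4MB/(\alpha^2K)}\ge K^{-1/2}.$$

These events are pairwise negatively correlated. By Chebyshev's inequality, some cell is missed with probability at least $1-K^{-1/2}$. Its indicator lies in $\ker\Phi$.

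(ii) Only the first row of each block has a nonzero sum. All $N/B$ such rows are missed with probability at least $(1-2/B)^M\ge e^{-4M/B}$. The constant vector then lies in $\ker\Phi$. ∎

Thus the term $\alpha^2K\log N/B$ in (3) cannot be reduced in order when $K$ is a power of $N$. The term $B\log N$ is needed for a polynomially small failure probability. Part (ii) with $B=N$ and $K=1$ also shows that (1) needs an additional hypothesis for very long blocks, such as the zero-sum assumption of [5].

## 5. CONCLUSIONS

Under (2), the SBHE recovers any fixed sparse signal from the Gaussian number of measurements, up to the additional terms in (3). At polynomial sparsity in a basis such as the DCT, a bounded block length makes these terms an arbitrarily small fraction of the total. In the range of Theorem 3, $2K\log(N/K)$ is the exact first-order threshold for every signal with $K$ nonzero coefficients.

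We have not optimized $C_\varepsilon$ or the exponent 12, so the results do not certify the particular choice $B=32$ at practical image sizes. They also do not cover sparsity proportional to $N$, wavelet bases, or the simplified scramblers of [4]. Whether the term $K\log\log N$ can be removed remains open.
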